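# The Black-Box Projection Complexity of Isometric Vector Transport

Claude

*Autonomous unpublished manuscript*

***Abstract*— The standard convergence theory of Riemannian BFGS assumes an isometric vector transport. Qi, Gallivan and Absil showed that on the sphere such a transport costs about as much as one projection. We determine how far this extends when the target tangent space, of dimension $d$ in $\mathbb R^n$, is accessible only through projections. Algorithms are deterministic, adaptive and piecewise smooth, use exact arithmetic, and may apply any linear transport. Achieving isometry, or merely preserving the symmetry of transported operators, takes exactly $\min(d,n-d)$ projections, even for one vector and arbitrarily close tangent spaces. With $q$ projections for one vector and a fixed bound on the angles between the spaces, the least distortion tends to a classical constant as $d\to\infty$ with $n\ge 2d$. It is a Chebyshev constant for orthogonal projections, and a Zolotarev constant when weighted and oblique projections are allowed. For all $d$ and $n$, we find the number of projections needed for distortion $e^\varepsilon$ up to a factor $1+o(1)$ as $\varepsilon\to0$.**

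## I. INTRODUCTION

Quasi-Newton methods on a manifold move vectors and operators between tangent spaces by a vector transport [2]. On a submanifold of $\mathbb R^n$ the simplest choice is orthogonal projection, but the standard convergence results for Riemannian BFGS ask for an isometry [3], [4], [5]. Qi, Gallivan and Absil [1] studied this tension through *transporters*, which assign a linear map to each pair of nearby subspaces. They showed that isometric transporters preserve the symmetry of the Hessian approximation and expressed them as oblique projections. On the sphere they obtained one whose cost exceeds that of a projection by only a constant factor.

Fast isometric transports have since been found for several matrix manifolds [6], [7], [8], and general schemes for approximate parallel transport have been analyzed [9]. These are upper bounds. We know of no lower bound that covers all isometric transports.

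The closest lower bounds concern matrix–vector algorithms. They go back to Nemirovsky and Yudin [10], with randomized versions in [11], [12], [13]. In particular, Dereziński, Epperly and Meyer [12] convert polynomial inapproximability of $f$ into a lower bound for applying $f(A)$, losing a constant factor and requiring a dimension that grows polynomially with the inverse accuracy. Those results need a prescribed target. An isometry between two subspaces is determined only up to an orthogonal factor, which may depend on the subspaces and can cancel the difficulty altogether (Example 2.3).

In this paper we bound the cost of all transporters at once. We consider deterministic, piecewise smooth algorithms that see the target space only through projections. With $m=\min(d,n-d)$, the results are as follows.

(i) Preserving symmetry requires $m$ projections, orthogonal or oblique, and $m$ suffice for an isometry. The efficiency found in [1] for the sphere, where $m=1$, therefore extends to black-box tangent spaces only when $m$ is bounded.

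(ii) For fewer than $m$ projections we bound the distortion from below, with an asymptotically exact constant when $n\ge2d$ and $d\to\infty$. In that regime the nonisometric transport of [1] is optimal among those using one orthogonal projection. In all dimensions we obtain the leading term of the cost of high accuracy, for any number of vectors.

(iii) The bounds carry over to vector transports that need not come from transporters, on a family of submanifolds given by constraint, retraction and projection oracles.

The proof differentiates the algorithm and studies the factor by which the resulting linear map changes volume. Linearizing a program that computes a linear map is an idea from algebraic complexity [14], and products of alternation sets are classical in approximation theory [15]. The upper bounds adapt known polynomial and rational approximations of the polar factor [16], [17]. Our contribution is the lower bounds.

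Section II reviews transporters and defines the model. Section III states the results, and Section IV proves the lower bounds. Section V gives the matching implementations, and Section VI treats submanifolds.

## II. A REVIEW OF TRANSPORTERS AND PROJECTIONS

Fix $1\le d<n$ and $0<\theta<\pi/2$, and put $a=\tan\theta$. We consider pairs $(\mathcal X,\mathcal Y)$ of $d$-dimensional subspaces of $\mathbb R^n$ whose principal angles are all less than $\theta$. A *transporter* $\ell$ assigns to each pair a linear map $\ell(\mathcal X,\mathcal Y):\mathcal X\to\mathcal Y$ that depends smoothly on the pair and is the identity when $\mathcal X=\mathcal Y$ [1, Def. 4.4]. Our lower bounds use only the linearity of each map.

Choose orthonormal coordinates in which $\mathcal X=\mathbb R^d\times\{0\}$, and identify $\mathcal X$ with $\mathbb R^d$. The spaces $\mathcal Y$ in question are then

$$\mathcal Y_\Delta=\operatorname{range}K,\qquad K=\begin{bmatrix}I_d\\ \Delta\end{bmatrix},\qquad \|\Delta\|<a,$$

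where $\|\cdot\|$ is the spectral norm. We write $T(\Delta)$ for the $n\times d$ matrix of $\ell(\mathcal X,\mathcal Y_\Delta)$. The projection transport is $K(K^TK)^{-1}$. The canonical-bases transport of [1], also known as the direct rotation [18], is $K(K^TK)^{-1/2}$.

### A. Distortion and Symmetry

*Definition 2.1:* The *distortion* of $\ell$ is

$$\kappa(\ell)=\frac{\sup\|\ell(\mathcal X,\mathcal Y)\xi\|}{\inf\|\ell(\mathcal X,\mathcal Y)\xi\|},$$

taken over all pairs and all unit $\xi\in\mathcal X$. It is infinite if the infimum is zero. If every $\ell(\mathcal X,\mathcal Y)$ is invertible, the *asymmetry* $\operatorname{asym}(\ell)$ is the supremum of $\|\tilde B-\tilde B^*\|$, where $\tilde B=\ell B\ell^{-1}$, over all pairs and all symmetric positive definite $B$ on $\mathcal X$ with $\|B\|\le1$.

The operator $\tilde B$ is the transported Hessian approximation of [1]. Isometric transporters have zero asymmetry. In the other direction, let $\chi(\ell)$ be the supremum of the condition numbers of the maps $\ell(\mathcal X,\mathcal Y)$. Then

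$$\operatorname{asym}(\ell)\ge\log\chi(\ell).\tag{1}$$

This is trivial for $d=1$. Otherwise, let $x_1,x_d$ be orthonormal right singular vectors for the extreme singular values $\sigma_1,\sigma_d$. For $B=\frac12\big(I+\lambda(x_1x_d^T+x_dx_1^T)\big)$ with $0<\lambda<1$, we get $\|\tilde B-\tilde B^*\|=\lambda\sinh\log(\sigma_1/\sigma_d)$. Letting $\lambda\to1$ gives (1).

### B. The Query Model

A *Galerkin query* is a pair $(G,v)\in\mathbb R^{n\times n}\times\mathbb R^n$ with $K^TGK$ nonsingular. Its answer is the unique $w\in\mathcal Y$ whose residual $z=Gw-v$ is orthogonal to $\mathcal Y$, namely

$$w=K(K^TGK)^{-1}K^Tv.\tag{2}$$

The query is *orthogonal* if $G=I$, in which case $w=P_{\mathcal Y}v$.

One Galerkin query gives the projection onto $\mathcal Y$ in any inner product. It also gives either of the oblique projections used in [1]. Indeed, let $U$ be a basis of $\mathcal X$ and let $L$ be a known $n\times d$ matrix with $L^TK$ nonsingular. The query $(UL^T,UL^Tv)$ returns $K(L^TK)^{-1}L^Tv$, and the query $(LU^T,v)$ gives $Gw=L(K^TL)^{-1}K^Tv$.

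Call a map *piecewise smooth* if its domain is covered by countably many closed sets, on each of which it agrees with a $C^1$ map defined on a neighborhood of that set. This class is closed under composition. By stratification it contains all semialgebraic maps [19]. It thus allows arithmetic, comparisons, rounding, elementary functions, and QR and singular value decompositions.

*Definition 2.2:* An *algorithm that applies $\ell$ to $b$ vectors with $Q$ queries* consists, for each $\mathcal X$, of piecewise smooth maps $\phi_1,\dots,\phi_{Q+1}$. On input $\xi=(\xi_1,\dots,\xi_b)\in\mathcal X^b$ it makes the queries

$$(G_j,v_j)=\phi_j(\xi,w_1,\dots,w_{j-1}),\qquad j=1,\dots,Q,$$

and receives the answers $w_j$. For all $\xi$ and all $\|\Delta\|<a$, each $K^TG_jK$ must be nonsingular and

$$\phi_{Q+1}(\xi,w_1,\dots,w_Q)=(T(\Delta)\xi_1,\dots,T(\Delta)\xi_b).$$

The algorithm is *orthogonal* if all its queries are.

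The space $\mathcal X$ is known, and all computation other than queries is free. Any setup phase is counted in $Q$. A run that stops early is padded with the query $(I,0)$.

*Example 2.3:* Let $n=2d$ with $d$ even. Suppose it is known that $\Delta=H\otimes I_2$ for some unknown symmetric $H$. The direct rotation then requires the action of $(I+H^2)^{-1/2}$. Now put $J=I\otimes\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and define

$$T\xi=P_{\mathcal Y}\begin{bmatrix}\xi\\J\xi\end{bmatrix}=K(I+\Delta^2)^{-1}(I+\Delta J)\xi .$$

Since $J$ commutes with $\Delta$ and $J^T=-J=J^{-1}$, we have $T^TT=I$. On this family a single orthogonal query yields an exact isometry. Hardness of the direct rotation therefore does not imply hardness of isometric transport.

## III. COMPLEXITY ANALYSIS

*Theorem 3.1:* Let $\ell$ be an invertible transporter with $\operatorname{asym}(\ell)=0$. Every algorithm that applies $\ell$ to $b\ge1$ vectors has $Q\ge m$. An orthogonal algorithm applies an isometric transporter to any number of vectors with $Q=m$.

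The theorem holds for every $\theta>0$. It also limits the use of [1, Thm. 4.7], which writes an isometry as one oblique projection with a suitable matrix $L$: finding such an $L$ takes at least $m-1$ queries.

To describe what fewer queries achieve, consider functions $r>0$ on $[1,\sec^2\theta]$ and the ratio

$$\max\sqrt x\,r(x)\big/\min\sqrt x\,r(x)$$

over that interval. For $q\ge1$, let $C_q$ be its minimum over $r\in\operatorname{span}\{x^{-1},\dots,x^{-q}\}$. Let $Z_q$ be its minimum over rational $r$ with numerator degree at most $q-1$ and denominator degree at most $q$. We use two classical facts.

(F1) For the minimizer defining $C_q$, the function $\sqrt x\,r(x)$ takes its maximum and minimum alternately at $q+1$ points, including both endpoints. Indeed, with $c=x^{-1/2}$ it is, up to scale, the best approximation to $1$ on $[\cos\theta,1]$ by odd polynomials of degree at most $2q-1$. Chebyshev's theorem gives $q+1$ alternation points, and the derivative has at most $q-1$ positive zeros. By Eremenko and Yuditskii [20], as $q\to\infty$,

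$$\log C_q\sim\frac{2(1+\cos\theta)}{\sqrt{\pi q\cos\theta}}\,\tan^{2q}\frac\theta2 .$$

(F2) By Zolotarev's theorem [21, Ch. 9], the minimizer defining $Z_q$ has the form $r(x)=\sum_{j=1}^q\alpha_j/(x+\beta_j)$ with $\beta_j>0$. The function $\sqrt x\,r(x)$ alternates at $2q+1$ points, including both endpoints. As $q\to\infty$,

$$\log Z_q\sim8\nu^{2q},\qquad \nu=\exp\big(-\pi\,\mathcal K(\cos\theta)/\mathcal K(\sin\theta)\big),$$

where $\mathcal K$ is the complete elliptic integral of the first kind as a function of the modulus.

From now on, $\kappa_q$ means $C_q$ for orthogonal algorithms and $Z_q$ for general ones.

*Theorem 3.2:* Suppose an algorithm applies $\ell$ to $b$ vectors with $Q$ queries, where $Q<m$ and $Q\le bq$. Then

$$\kappa(\ell)\ge\kappa_q^{\gamma},\qquad \gamma=\max\Big\{\frac{m-Q}{d},\ \frac1{2q}\Big\}.\tag{3}$$

If $\ell$ is invertible, then also $\operatorname{asym}(\ell)\ge\frac\gamma2\log\kappa_q$. Conversely, for all $d$ and $n$ there is a transporter of distortion $\kappa_q$ that can be applied with $q$ queries per vector.

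If $n\ge2d$ then $\gamma\ge1-bq/d$. For fixed $b$ and $q$, the least distortion therefore tends to $\kappa_q$ as $d\to\infty$. The second exponent in (3) does not depend on the dimensions, which gives the following result.

*Corollary 3.3:* Fix $\theta$. As $\varepsilon\to0$, the least number of queries with which some transporter with $\kappa(\ell)\le e^\varepsilon$ can be applied to $b$ vectors is

$$(1+o(1))\,\min\Big\{m,\ \frac{b\log(1/\varepsilon)}{2\log(1/\tau)}\Big\},$$

uniformly in $d$, $n$ and $b$. Here $\tau=\tan(\theta/2)$ for orthogonal algorithms and $\tau=\nu$ for general ones.

*Proof:* Let $q_+$ be the least $q$ with $\log\kappa_q\le\varepsilon$, and let $q_-$ be the greatest $q$ with $\log\kappa_q>2q\varepsilon$. By Theorems 3.1 and 3.2, the number of queries lies between $\min\{m,bq_-\}$ and $\min\{m,bq_+\}$. By (F1) and (F2), both $q_\pm$ are asymptotic to $\log(1/\varepsilon)/(2\log(1/\tau))$. ∎

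## IV. TRANSPORT AND VOLUME

In this section we prove the lower bounds. Fix $\mathcal X$, an algorithm with $Q<m$, and a number $0<\delta<1$. For an input $(\xi,\Delta)$, let $\mathcal A_j$ be the span of the answers $w_1,\dots,w_j$, and let $\mathcal B_j$ be the span of the residuals $z_1,\dots,z_j$.

By induction and the uniqueness of answers, another input $(\xi,\Delta')$ produces the same first $j$ answers if and only if

$$\mathcal A_j\subseteq\mathcal Y_{\Delta'}\subseteq\mathcal B_j^\perp .\tag{4}$$

Write $u'$ and $u''$ for the first $d$ and last $n-d$ coordinates of a vector $u$. Then (4) is equivalent to

$$(\Delta'-\Delta)w_i'=0,\qquad(\Delta'-\Delta)^Tz_i''=0\qquad(i\le j).\tag{5}$$

These $\Delta'$ thus form the intersection of the ball $\|\Delta'\|<a$ with an affine space.

### A. Linearization

We first show that on one such set the algorithm can be replaced by a linear one with constant coefficients. Put $\mathbf K=I_Q\otimes K$.

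*Lemma 4.1:* There is an input $(\xi^0,\Delta^0)$, with $\xi^0_1\ne0$ and $\|\Delta^0\|<\delta a$, that has the following property. Let $\mathcal F$ be the set of all $\Delta$ with $\|\Delta\|<a$ for which $(\xi^0,\Delta)$ produces the same $Q$ answers as $(\xi^0,\Delta^0)$. Then $T(\Delta)\xi_1^0$ is constant on $\mathcal F$, and

$$I_b\otimes T(\Delta)=E_0+E_1\mathbf K(\mathbf K^T\mathbf G\mathbf K)^{-1}\mathbf K^TE_2\qquad(\Delta\in\mathcal F)\tag{6}$$

for constant matrices $E_0,E_1,E_2,\mathbf G$. The matrix $\mathbf G$ is block lower triangular, and its diagonal blocks are the query matrices $G_j^0$ of this run.

*Proof:* *Step 1: a smooth branch.* Start from the open set of inputs with $\xi_1\neq0$ and $\|\Delta\|<\delta a$. Suppose the first $j-1$ answers are continuous on a nonempty open subset. The preimages of the closed pieces of $\phi_j$ are relatively closed and cover this subset, so one of them has interior by Baire's theorem. On that interior the $j$th query is given by a single $C^1$ map $\Phi_j$, and $w_j$ is continuous by (2).

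Doing this for each query and then for the output gives a nonempty open set $\Omega$ on which the algorithm follows $C^1$ maps $\Phi_1,\dots,\Phi_{Q+1}$. Rank is lower semicontinuous, so we can shrink $\Omega$ until every $\dim\mathcal A_j$ and $\dim\mathcal B_j$ is constant on it. Choose $(\xi^0,\Delta^0)\in\Omega$, and mark the quantities of this run with a superscript $0$. The output depends only on $\xi$ and the answers, so $T(\Delta)\xi_1^0$ is constant on $\mathcal F$.

*Step 2: the same branch is followed along $\mathcal F$.* Fix $\Delta\in\mathcal F$, which may be far from $\Delta^0$. We claim that for $0\le j\le Q$ and $\xi$ near $\xi^0$ there are matrices $\Gamma_j(\xi)$, tending to $\Gamma_j(\xi^0)=\Delta^0$ as $\xi\to\xi^0$, such that $(\xi,\Delta)$ and $(\xi,\Gamma_j(\xi))$ produce the same first $j$ answers.

Take $\Gamma_0=\Delta^0$, and assume the claim for $j-1$. For $\xi$ near $\xi^0$ we have $(\xi,\Gamma_{j-1}(\xi))\in\Omega$. Hence the first $j$ queries on $(\xi,\Delta)$ tend to those of the base run. By (2) and $\Delta\in\mathcal F$, so do the answers and residuals. The dimensions of $\mathcal A_j(\xi,\Delta)$ and $\mathcal B_j(\xi,\Delta)$ are therefore at least their values on $\Omega$.

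They are also at most those values. To see this, fix $\xi$ and let $\Delta'$ range over the matrices that produce the same first $j-1$ answers as $\Delta$. By (5) this is an open convex subset of an affine space. On it the $j$th query is constant, so $w_j$ and $z_j$ are rational in $\Delta'$, without poles. A minor of $[w_1\cdots w_j]$ or $[z_1\cdots z_j]$ that vanishes on $\Omega$ vanishes near $\Gamma_{j-1}(\xi)$ in this set. It then vanishes on the whole set, and in particular at $\Delta$.

It follows that the mutually orthogonal spaces $\mathcal A_j(\xi,\Delta)$ and $\mathcal B_j(\xi,\Delta)$ converge to $\mathcal A_j^0$ and $\mathcal B_j^0$. So there are orthogonal matrices $O(\xi)\to I$ carrying the latter pair to the former. Define $\Gamma_j(\xi)$ by $\mathcal Y_{\Gamma_j(\xi)}=O(\xi)\mathcal Y_{\Delta^0}$. This space satisfies (4), which proves the claim.

*Step 3: differentiation.* By the claim, for $\xi$ near $\xi^0$ the run on $(\xi,\Delta)$ coincides with a run from $\Omega$. It therefore follows the maps $\Phi_j$, and its answers are $C^1$ in $\xi$. Write $w_j=Ku_j$, and differentiate $K^T(G_jKu_j-v_j)=0$ at $\xi^0$ in a direction $\dot\xi$:

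$$K^TG_j^0K\dot u_j=K^T(\dot v_j-\dot G_jw_j^0)=K^T\Big(A_j\dot\xi-\sum_{i<j}G_{ji}K\dot u_i\Big).$$

The matrices $A_j$ and $G_{ji}$ are determined by $w_j^0$ and the derivative of $\Phi_j$ at $(\xi^0,w_1^0,\dots,w_{j-1}^0)$. They do not depend on $\Delta\in\mathcal F$. Stacking the equations gives $\mathbf K^T\mathbf G\mathbf K\dot u=\mathbf K^TE_2\dot\xi$.

Likewise the derivative of the output is $E_0\dot\xi+E_1\mathbf K\dot u$ with constant $E_0,E_1$. The output is $(I_b\otimes T(\Delta))\xi$, so (6) follows. ∎

### B. The Degree of the Determinant

Let $k=m-Q$. Choose orthonormal $e_1,\dots,e_k\in\mathbb R^d$ orthogonal to all $(w_j^0)'$, and orthonormal $f_1,\dots,f_k\in\mathbb R^{n-d}$ orthogonal to all $(z_j^0)''$. The matrices

$$\Delta(t)=\Delta^0+(1-\delta)\sum_{i=1}^kt_if_ie_i^T,\qquad t\in[-a,a]^k,$$

have norm less than $a$, and they lie in $\mathcal F$ by (5). On this cube write $T(t)=K(t)S(t)$, where $S(t)$ is the top $d\times d$ block of $T(t)$. By (6), $S$ is rational in $t$. The product of the singular values of $T(t)$ is

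$$\operatorname{vol}(t)=|\det S(t)|\sqrt{g(t)},\qquad g=\det(K^TK).\tag{7}$$

Use an orthonormal basis of $\mathbb R^d$ that contains the $e_i$. Then each $t_i$ occurs in only one column of $K$, and it occurs affinely. In particular, $g$ has degree at most $2$ in each variable.

*Lemma 4.2:* Suppose $Q\le bq$ and $\ell$ is invertible.

1) $|\det S|=N/D$, where the polynomials $N$ and $D$ are positive on the cube and have degrees at most $2q-1$ and $2q$, respectively, in each variable. For an orthogonal algorithm one can take $D=g^q$.

2) If $t$ and $\tilde t$ differ in one coordinate, then $\operatorname{rank}(T(t)-T(\tilde t))\le2q$.

*Proof:* 1) The polynomial $p=\det(\mathbf K^T\mathbf G\mathbf K)=\prod_j\det(K^TG_j^0K)$ has no zero on the cube and has degree at most $2Q$ in each variable. For a constant $d\times n$ matrix $R$, put $\mathbf R=I_b\otimes R$. By (6) and the Schur complement formula,

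$$p\,\det(RT)^b=\det\begin{bmatrix}\mathbf K^T\mathbf G\mathbf K&-\mathbf K^TE_2\\ \mathbf RE_1\mathbf K&\mathbf RE_0\end{bmatrix}.$$

The variable $t_i$ enters the right side through $Q$ rows and $Q$ columns, each contributing at most one to the degree. This determinant is therefore a polynomial of degree at most $2Q$ in $t_i$.

Taking $R=[\,I\ \ 0\,]$ shows that $p(\det S)^b$ is a polynomial. Next take $R=[\,I-e_if_i^T\Delta^0\ \ \ e_if_i^T\,]$, for which $RK=I+(1-\delta)t_ie_ie_i^T$. This shows that $(1+(1-\delta)t_i)^b\,p(\det S)^b$ has degree at most $2Q$ in $t_i$. Hence

$$\deg_{t_i}\big(p(\det S)^b\big)\le2Q-b.\tag{8}$$

Write $\det S=N/D$ in lowest terms. By unique factorization $D^b$ divides $p$, so $D$ has no zero on the cube and $\deg_{t_i}D\le2q$. Also $N^b$ divides $p(\det S)^b$, so (8) gives $\deg_{t_i}N\le2q-1$.

For an orthogonal algorithm $p=g^Q$. Then $(g^q\det S)^b=g^{bq-Q}\,p(\det S)^b$ is a polynomial of degree at most $b(2q-1)$ in each variable. So $N=g^q\det S$ is a polynomial of the required degree. In both cases $N$ and $D$ have constant signs on the cube, and we make them positive.

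2) Let $\mathcal Y$ and $\tilde{\mathcal Y}$ be the two target spaces. Their intersection has dimension at least $d-1$. For $\zeta\in\mathcal X^b$, the vector $\omega=\mathbf K(\mathbf K^T\mathbf G\mathbf K)^{-1}\mathbf K^TE_2\zeta$ at $t$ is characterized by

$$\omega\in\mathcal Y^Q,\qquad\mathbf G\omega-E_2\zeta\perp\mathcal Y^Q.$$

At most $Q$ linear conditions on $\zeta$ put $\omega$ in $\tilde{\mathcal Y}^Q$. At most $Q$ more make its residual orthogonal to $\tilde{\mathcal Y}^Q$. For such $\zeta$, the same $\omega$ is the solution at $\tilde t$. By (6), $I_b\otimes(T(t)-T(\tilde t))$ has rank at most $2Q\le2bq$. ∎

### C. Alternation on a Cube

The volume is a product of $d$ singular values, so a sharp bound requires its oscillation to be exponential in $k$. The next lemma provides this.

*Lemma 4.3:* Let $N$ and $D$ be polynomials that are positive on $[-a,a]^k$ and have degrees at most $2q-1$ and $2q$, respectively, in each variable. Put

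$$h(t)=\frac{N(t)}{D(t)}\prod_{i=1}^k\sqrt{1+t_i^2}.$$

Then $\max h/\min h\ge Z_q^k$ on the cube. If $D=\prod_i(1+t_i^2)^q$, then $\max h/\min h\ge C_q^k$.

*Proof:* In the first case take $r$ from (F2), and put $\kappa_q=Z_q$ and $M=4q$. In the second take $r$ from (F1), and put $\kappa_q=C_q$ and $M=2q$. Scale $r$ so that $\min\sqrt x\,r(x)=1$.

Since $x=1$ is an alternation point, the even function $\sqrt{1+s^2}\,r(1+s^2)$ takes the values $\kappa_q$ and $1$ alternately at $M+1$ points of $[-a,a]$. Let $\Sigma_+$ and $\Sigma_-$ be the sets of these points where it equals $\kappa_q$ and $1$, respectively.

The divided difference on these points annihilates polynomials of degree less than $M$, and its weights alternate in sign. It therefore gives nonzero positive measures on $\Sigma_+$ and $\Sigma_-$ that integrate such polynomials equally. Let $L_\pm$ denote integration against their $k$-fold products. Checking on monomials shows that $L_+=L_-$ on polynomials of degree less than $M$ in each variable.

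Write $\prod_ir(1+t_i^2)=N_*/D_*$. Here $D_*=\prod_{i,j}(1+t_i^2+\beta_j)$ in the first case and $D_*=D$ in the second. The polynomial $N_*$ is positive on the cube and has degree at most $2q-2$ in each variable. Put $(U,V)=(ND_*,DN_*)$ in the first case and $(U,V)=(N,N_*)$ in the second. Then $U$ and $V$ are positive on the cube and have degree less than $M$ in each variable.

We have $U/V=h$ on $\Sigma_-^k$ and $U/V=\kappa_q^{-k}h$ on $\Sigma_+^k$. Therefore

$$(\min h)\,L_-V\le L_-U=L_+U\le\kappa_q^{-k}(\max h)\,L_+V.$$

Dividing by $L_-V=L_+V>0$ finishes the proof. ∎

### D. The Lower Bounds

*Proof of the lower bound in Theorem 3.1:* Suppose $Q<m$. By (1), each $T(t)$ is a nonzero multiple of an isometry. Since $T(t)\xi_1^0$ is constant, so is $\|T(t)\|$, and $\operatorname{vol}(t)$ is a positive constant. By (7), $g$ is then the square of a rational function on the line $t_2=\dots=t_k=0$.

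On this line $g$ has degree at most $2$, and $g\ge1+\|\Delta(t)\|^2$ for all real $t_1$. So $g$ is a nonconstant quadratic without real roots. Its two complex roots are simple, and it is not a square. ∎

*Proof of the lower bounds in Theorem 3.2:* We may assume that $\ell$ is invertible, since otherwise $\kappa(\ell)=\infty$. Let $\sigma_-$ and $\sigma_+$ be the least and greatest singular values of $T(t)$ over the cube.

We have $\|\Delta(t)-\sum_it_if_ie_i^T\|\le2\delta a$. By uniform continuity of $\Delta\mapsto\det(I+\Delta^T\Delta)$ on the closed ball,

$$g(t)=(1+o(1))\prod_i(1+t_i^2)\qquad(\delta\to0),$$

uniformly in $t$ and in all the choices made above. By (7) and Lemma 4.2, $\operatorname{vol}=(1+o(1))h$ for a function $h$ as in Lemma 4.3. For an orthogonal algorithm, $h$ is of the second kind. Hence

$$(\sigma_+/\sigma_-)^d\ge\frac{\max\operatorname{vol}}{\min\operatorname{vol}}\ge(1-o(1))\,\kappa_q^{m-Q}.\tag{9}$$

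Now apply Lemma 4.3 in one variable, on the line $t_2=\dots=t_k=0$. It gives points $t,\tilde t$ on that line with $\operatorname{vol}(t)/\operatorname{vol}(\tilde t)\ge(1-o(1))\kappa_q$. By Lemma 4.2, there is an orthonormal basis $x_1,\dots,x_d$ on which $T(t)$ and $T(\tilde t)$ agree, except for at most the last $2q$ vectors. For either map,

$$\operatorname{vol}=\prod_{j=1}^d\operatorname{dist}\big(Tx_j,\operatorname{span}\{Tx_1,\dots,Tx_{j-1}\}\big),$$

and each factor lies in $[\sigma_-,\sigma_+]$. At most $2q$ factors differ between the two maps, so

$$(\sigma_+/\sigma_-)^{2q}\ge(1-o(1))\,\kappa_q.\tag{10}$$

By definition $\kappa(\ell)\ge\sigma_+/\sigma_-$. Moreover, the constant $\mu=\|T(t)\xi_1^0\|/\|\xi_1^0\|$ lies between the extreme singular values of every $T(t)$. Thus $\sigma_+\le\mu\chi(\ell)$ and $\sigma_-\ge\mu/\chi(\ell)$, which gives $\chi(\ell)^2\ge\sigma_+/\sigma_-$.

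Letting $\delta\to0$ in (9) and (10) shows that $\kappa(\ell)$ and $\chi(\ell)^2$ are both at least $\kappa_q^\gamma$. The bound on the asymmetry follows from (1). ∎

## V. IMPLEMENTATION

This section proves the upper bounds in Theorems 3.1 and 3.2.

### A. Isometric Transport

If $d\le n-d$, project a basis of $\mathcal X$. The answers span $\mathcal Y$. Otherwise project a basis of $\mathcal X^\perp$, and the residuals span $\mathcal Y^\perp$. In either case $m$ orthogonal queries determine $\Delta$. The direct rotation is a semialgebraic function of $\Delta$ and can then be applied without further queries.

### B. Nonisometric Transport

Let $r$ be the minimizer in (F1) or (F2), now scaled so that $r(1)=1$, and put

$$T(\Delta)=K\,r(K^TK).$$

This is a transporter. It is isotropic in the sense of [1], meaning that it commutes with orthogonal changes of coordinates. Its singular values are $\sqrt x\,r(x)$, where $x$ runs over the eigenvalues of $K^TK$. As $\Delta$ varies these eigenvalues fill $[1,\sec^2\theta)$, so the distortion is $\kappa_q$.

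If $r=\sum_j\alpha_jx^{-j}$, then

$$T\xi=\sum_{j=1}^q\alpha_jP_{\mathcal Y}(P_{\mathcal X}P_{\mathcal Y})^{j-1}\xi,$$

which takes $q$ orthogonal queries. If $r=\sum_j\alpha_j/(x+\beta_j)$, the query $(I+\beta_jP_{\mathcal X},\xi)$ returns $w_j=K(K^TK+\beta_jI)^{-1}\xi$, and $T\xi=\sum_j\alpha_jw_j$. This completes the proofs of both theorems.

For $q=1$ the first construction is the projection transport of [1], and the second uses $\beta_1=\sec\theta$. Their distortions are

$$C_1=\sec\theta=1+\frac{\theta^2}2+O(\theta^4),\qquad Z_1=\frac{1+\cos\theta}{2\sqrt{\cos\theta}}=1+\frac{\theta^4}{32}+O(\theta^6).$$

## VI. AN EXAMPLE ON SUBMANIFOLDS

A vector transport can use more than two tangent spaces. It may, for instance, project at intermediate points or differentiate the retraction. The next example shows that the bounds for Galerkin queries still apply.

Fix a unit vector $\eta\in\mathbb R^d$, and let $\psi(u)=(\eta^Tu)u-\frac12(\eta^Tu)^2\eta$. For $\|\Delta\|<a$, define

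$$\mathcal M_\Delta=\{(u,y)\in\mathbb R^d\times\mathbb R^{n-d}:c(u,y)=0\},\qquad c(u,y)=y-\Delta\psi(u).$$

Give $\mathcal M_\Delta$ the retraction $R_x(\zeta)=(x'+\zeta',\Delta\psi(x'+\zeta'))$. With $s=\eta^Tu$ we have

$$\mathrm D\psi(u)=sI+(u-s\eta)\eta^T.$$

Thus $\mathrm D\psi(0)=0$ and $\mathrm D\psi(\eta)=I$. The tangent space is $\mathcal X$ at the origin and $\mathcal Y_\Delta$ at $R_0(\eta)$.

A *manifold call* is one of the following operations:

- an evaluation of $c$ or of $R$;
- a product of a vector with $\mathrm Dc$ or $\mathrm Dc^T$ at any point;
- the orthogonal projection of a vector onto the tangent space at any point of $\mathcal M_\Delta$.

*Corollary 6.1:* Consider an algorithm as in Definition 2.2 that makes $Q$ manifold calls in place of queries. Suppose that for every $\|\Delta\|<a$ it applies a linear map $T(\Delta):T_0\mathcal M_\Delta\to T_{R_0(\eta)}\mathcal M_\Delta$ to $b$ vectors. Then the lower bounds of Theorems 3.1 and 3.2 hold for this family of maps, with $\kappa_q=Z_q$. In particular, isometry requires at least $m$ calls.

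*Proof:* It suffices to simulate each call by one Galerkin query and semialgebraic operations. With $G=P_{\mathcal X}$ the answer is $KK^Tv$. This yields $\Delta u$ for $v=(u,0)$ and $\Delta^Ty$ for $v=(0,y)$, which covers $c$, $R$, $\mathrm Dc$ and $\mathrm Dc^T$.

The tangent space above $u$ is the graph of $\Delta\,\mathrm D\psi(u)$. If $s=0$, this matrix is $(\Delta u)\eta^T$, and one query determines it. If $s\ne0$, then $\det\mathrm D\psi(u)=s^d\neq0$, and the tangent space is $\Lambda\mathcal Y_\Delta$ with $\Lambda=\operatorname{diag}(\mathrm D\psi(u)^{-1},I)$. The projection of $v$ onto it is $\Lambda w$, where $w$ answers the query $(\Lambda^T\Lambda,\Lambda^Tv)$.

The proofs in Section IV used a single $\mathcal X$ and only the linearity of each $T(\Delta)$, so they apply. ∎

At $u=s\eta$ we have $\Lambda^T\Lambda=I+(s^{-2}-1)P_{\mathcal X}$. On these manifolds, the Zolotarev transport of Section V therefore amounts to projecting at the $q$ intermediate points $R_0(s_j\eta)$, where $s_j=(1+\beta_j)^{-1/2}$.

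## VII. CONCLUSION

For deterministic, piecewise smooth algorithms with black-box access to the target tangent space, preserving symmetry for a single vector's transport costs as many projections as learning the whole space. Below that cost, the choice of orthogonal factor, nonlinear adaptivity and the sharing of queries among vectors do not improve the exponential rate of the classical polar approximations. When $n\ge2d$ and $d\to\infty$ with $b$ and $q$ fixed, they do not improve the constant either.

The bounds do not restrict formulas that use the structure of a known manifold, such as those in [6], [7], [8]. They also require linearity: rescaling a projected vector, in the spirit of [22], preserves its length with one query but is not a vector transport. When the codimension is much smaller than $d$, our upper and lower bounds on $\log\kappa(\ell)$ differ by a factor of at most $2q$, and the exact constant in that regime remains open.
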